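# Colorful Linear Programming with Few Colors and the Diameter of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized colorful linear programming (GCLP), a point $\boldsymbol b\in\mathbb R^d$ is to be written as a nonnegative combination that uses at most $l_i$ points from each of $k$ color classes $C_i$. We study instances with $\sum_i l_i\ge d$ that come with an *anchor*: a set $T$ that respects the quotas and satisfies $\boldsymbol b\in\operatorname{pos}(T\cup C_i)$ for all $i$. The case $T=\emptyset$ is the colorful Carathéodory problem. Anchored instances always have a solution, but finding one is PPAD-hard for unbounded $k$. Given representations of $\boldsymbol b$ over the sets $T\cup C_i$, we solve them deterministically in strongly polynomial time for two colors, and in time $d^{O(\log d)}$ times a polynomial in the input size for three colors.

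The three-color algorithm rests on a general result. Sperner's lemma with three labels on the vertices of a pointed polyhedron given by $n$ inequalities can be solved in quasi-polynomial time, for every labeling that satisfies the boundary conditions. Its deterministic query complexity is polynomial in $n$ if and only if the polynomial Hirsch conjecture holds. We also show that finding a second colorful flow in an acyclic network is PPAD-complete, and that it takes polynomial time if the number of sources is constant.

## 1 Introduction

Let $C_1,\dots,C_k\subset\mathbb R^d$ be finite sets, called *color classes*, and let $l_1,\dots,l_k$ be nonnegative integers, called *quotas*. Points of different colors count as distinct even if their coordinates agree. A *colorful choice* is a set with at most $l_i$ points from each $C_i$. Bárány's colorful Carathéodory theorem, applied to $l_i$ copies of each class, gives the following statement.

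**Theorem 1 ([1])** *If $\sum_i l_i\ge d$ and $\boldsymbol b\in\operatorname{pos}(C_i)$ for all $i$, then some colorful choice $C$ satisfies $\boldsymbol b\in\operatorname{pos}(C)$.*

Here $\operatorname{pos}(C)$ is the set of nonnegative combinations of $C$. Bárány and Onn [2] began the algorithmic study of this theorem, and Meunier, Mulzer, Sarrabezolles, and Stein [13] introduced the version with quotas (GCLP). They solved the case $k=2$ in weakly polynomial time by binary search over a one-parameter family of linear programs. In [14], they also identified an obstacle to going further: for three colors, their method leads to a two-dimensional Sperner problem, and such problems are PPAD-complete in general. Recently, Hajiaghayi [8] gave a Las Vegas algorithm for Theorem 1 with expected polynomial running time for every $k$. It is weakly polynomial, and it relies on the hypothesis that each class by itself has $\boldsymbol b$ in its positive span.

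We work under a weaker hypothesis. An instance is *anchored* if $\sum_i l_i\ge d$ and we are given a colorful choice $T$ with
$$\boldsymbol b\in\operatorname{pos}(T\cup C_i)\qquad\text{for all } i\in[k].$$
The input is rational and includes a representation of $\boldsymbol b$ for each of these $k$ conditions. Such representations can be found by linear programming, or by Gaussian elimination if $T=\emptyset$ and each $C_i$ is a basis. Anchored instances include those of Theorem 1 as well as bimatrix games. Hence the algorithm of [8] cannot extend to all of them unless PPAD has randomized polynomial-time algorithms.

Our main result is that the obstacle at three colors can be bypassed by searching the whole feasible polyhedron instead of a parameter space. For three labels, Sperner's lemma on a polyhedron with $n$ inequalities has a quasi-polynomial algorithm that uses nothing about the labeling beyond the boundary conditions (Theorem 9). The remaining difficulty is the diameter of polyhedra: polynomially many queries suffice for a deterministic algorithm exactly if the polynomial Hirsch conjecture holds (Theorem 11). Polyhedral Sperner problems with an unbounded number of labels were shown to be PPAD-complete by Király and Pap [11].

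For anchored GCLP, we obtain a deterministic quasi-polynomial algorithm for three colors (Theorem 10). For two colors, a simpler argument gives a strongly polynomial algorithm that solves no linear program (Theorem 6). This improves the algorithm of [13] already for $T=\emptyset$. Neither algorithm assumes general position. In Section 3, we examine how far the algorithm of [13] for finding another colorful cycle extends to flows.

We do not derandomize [8], and we give no efficient algorithm for fixed $k\ge4$. The lower bound in Theorem 11 concerns arbitrary labelings, so it does not exclude a faster algorithm for three-color GCLP.

## 2 Anchored Colorful Linear Programming

Let $A\in\mathbb Q^{d\times n}$ have the input points as its columns, and let
$$P=\{\boldsymbol x\in\mathbb R^n \mid A\boldsymbol x=\boldsymbol b,\ \boldsymbol x\ge\boldsymbol 0\}.$$
This polyhedron is pointed, but it may be unbounded and degenerate. We write $L$ for the bit size of the input. A point of $P$ is a *solution* if its support is a colorful choice.

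For $\boldsymbol x,\boldsymbol y,\ldots\in P$, let $[\boldsymbol x,\boldsymbol y,\dots]$ be the smallest face that contains these points. This face $F$ consists of all points of $P$ whose support lies in $\operatorname{supp}F=\operatorname{supp}\boldsymbol x\cup\operatorname{supp}\boldsymbol y\cup\cdots$. Its dimension is $|\operatorname{supp}F|$ minus the rank of the corresponding columns. In particular,
$$|\operatorname{supp}F|\le d+\dim F. \tag{1}$$

### 2.1 Complexity

We first check that anchored GCLP is a total search problem. The argument is in the spirit of the Sperner proof of Theorem 1 in [14].

**Theorem 2** *Every anchored instance has a solution.*

**Proof.** For $\emptyset\ne I\subseteq[k]$, let $P_I$ be the face of points supported on $T\cup\bigcup_{i\in I}C_i$. It is nonempty and grows with $I$. The bounded faces of a pointed polyhedron form a contractible complex, so the $j$-skeleton of this complex is $(j-1)$-connected. Let $\Sigma$ be the simplex with vertex set $[k]$. By induction on $|I|$, there is a continuous map $f:\Sigma\to P$ that sends the face spanned by $I$ into the $(|I|-1)$-skeleton of $P_I$.

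Let $R_i$ be the set of $\sigma\in\Sigma$ for which $f(\sigma)$ uses at most $l_i$ points of color $i$. These sets are closed. They cover $\Sigma$, because (1) bounds the support of $f(\sigma)$ by $d+k-1<\sum_i(l_i+1)$. Moreover, $R_i$ contains the facet opposite to vertex $i$. By the covering form of Sperner's lemma, the sets $R_i$ have a common point. Its image is a solution. ◻

Bimatrix games were connected to colorful linear programming in [15]. Their standard complementarity formulation is anchored.

**Theorem 3** *If $k$ is part of the input, anchored GCLP is PPAD-hard, even if $|C_i|=2$ and $l_i=1$ for all $i$.*

**Proof.** By [4] and the usual symmetrization, it is PPAD-hard to find a symmetric equilibrium of a symmetric game with an entrywise positive $d\times d$ cost matrix $M$. Let $\boldsymbol m_i$ be the $i$th column of $M$. Set $C_i=\{\boldsymbol e_i,-\boldsymbol m_i\}$, $T=\{\boldsymbol e_1,\dots,\boldsymbol e_d\}$, and $\boldsymbol b=-\boldsymbol 1$. For large $t$, the identity $\boldsymbol b=t(-\boldsymbol m_i)+(t\boldsymbol m_i-\boldsymbol 1)$ shows that $T$ is an anchor. A solution gives $\boldsymbol z\ge\boldsymbol 0$ with $M\boldsymbol z\ge\boldsymbol 1$ and with $(M\boldsymbol z)_i=1$ whenever $z_i>0$. Normalizing $\boldsymbol z$ gives a symmetric equilibrium. ◻

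### 2.2 Two Colors

We use the standard algorithmic form of Carathéodory's theorem.

**Lemma 4** *Given $\boldsymbol x\in P$, a vertex of $[\boldsymbol x]$ can be computed in strongly polynomial time.*

**Proof.** Choose a column basis $B$ of $\operatorname{supp}\boldsymbol x$. While some $q\notin B$ has $x_q>0$, decrease $x_q$ and adjust the coordinates in $B$ to maintain $A\boldsymbol x=\boldsymbol b$. Stop when $x_q=0$ or when a coordinate in $B$ is about to become negative. In the second case, exchange that column for $q$. Each step reduces the number of positive coordinates outside $B$. These coordinates retain their input values and determine the others, so all numbers have polynomial size. ◻

A *labeling* assigns a label to each vertex of $P$, and we access it by queries. If two vertices have different labels, then some edge has endpoints with different labels. Such an edge can be found without constructing an edge path in $P$.

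**Lemma 5** *Given two vertices of $P$ with different labels, we can find two adjacent vertices with different labels in strongly polynomial time, using $O(n^2)$ queries.*

**Proof.** Let $\boldsymbol u,\boldsymbol w$ be the vertices and let $F=[\boldsymbol u,\boldsymbol w]$. If $\dim F=1$, we are done. Otherwise, use Gaussian elimination to choose a two-dimensional plane through $\boldsymbol u$ and $\boldsymbol w$ in the affine hull of $F$. Let $H$ be its intersection with $F$. The midpoint of $\boldsymbol u$ and $\boldsymbol w$ lies in the relative interior of $F$. Hence $H$ is a two-dimensional pointed polygon, possibly unbounded, with at most $n$ edges. Both $\boldsymbol u$ and $\boldsymbol w$ are vertices of $H$.

Compute a path $\boldsymbol u=\boldsymbol z_0,\dots,\boldsymbol z_r=\boldsymbol w$ along the edges of $H$, and use Lemma 4 to obtain a vertex $\boldsymbol v_t$ of each $[\boldsymbol z_t]$. Since $\boldsymbol v_0=\boldsymbol u$ and $\boldsymbol v_r=\boldsymbol w$, two consecutive vertices $\boldsymbol v_t,\boldsymbol v_{t+1}$ have different labels. Some coordinate in $\operatorname{supp}F$ vanishes on the edge $\boldsymbol z_t\boldsymbol z_{t+1}$, and therefore at $\boldsymbol v_t$ and $\boldsymbol v_{t+1}$. Thus $[\boldsymbol v_t,\boldsymbol v_{t+1}]$ is a proper face of $F$, and we continue with this pair.

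There are at most $n$ rounds. Each starts from two vertices of $P$, so the sizes of the numbers do not accumulate. ◻

**Theorem 6** *Anchored GCLP with two colors can be solved deterministically in strongly polynomial time.*

**Proof.** Give a vertex label 1 if it uses more than $l_1$ points of $C_1$, and label 2 otherwise. Lemma 4 turns the input representations into vertices $\boldsymbol v_i$ supported on $T\cup C_i$. The vertex $\boldsymbol v_2$ has label 2, and $\boldsymbol v_1$ has label 1 unless it is a solution. Lemma 5 gives an edge with both labels. By (1), its support has at most $d+1$ points. At least $l_1+1$ of them have color 1, so at most $d-l_1\le l_2$ have color 2. The endpoint with label 2 is therefore a solution. ◻

### 2.3 Three Colors

We call the following problem **PolyhedralSperner**. We are given $P$, query access to a labeling with labels $\{1,2,3\}$, and vertices $\boldsymbol v_1,\dots,\boldsymbol v_4$ such that

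- no vertex of $[\boldsymbol v_1,\boldsymbol v_2]$ has label 3;
- no vertex of $[\boldsymbol v_1,\boldsymbol v_3]$ has label 2; and
- no vertex of $[\boldsymbol v_2,\boldsymbol v_4]$ or of $[\boldsymbol v_4,\boldsymbol v_3]$ has label 1.

We must find three vertices with distinct labels in a common two-dimensional face. For $\boldsymbol v_4=\boldsymbol v_3$, these are the usual boundary conditions on a triangle. The fourth vertex also allows the usual conditions on a square.

The first ingredient is a constructive form of the diameter bound of Kalai and Kleitman [10]. The idea of reaching new facets by a recursion on those already reached is taken from Kalai's simplex algorithm [9].

**Lemma 7** *Given vertices $\boldsymbol u,\boldsymbol w$ of $P$, we can compute an edge walk between them inside $[\boldsymbol u,\boldsymbol w]$ deterministically in time $n^{O(\log n)}\operatorname{poly}(L)$. The walk has length $n^{O(\log n)}$.*

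**Proof.** We solve this problem for all polyhedra of the form
$$Q(E,I)=\{\boldsymbol x\in E\mid x_p\ge0\text{ for all }p\in I\},$$
where $I\subseteq[n]$ and $E$ is obtained from $\{A\boldsymbol x=\boldsymbol b\}$ by setting some coordinates to zero. Every face of $P$ has this form, and all vertices of such polyhedra have bit size polynomial in $L$. We recurse on $m=|I|$.

Let $\boldsymbol u\ne\boldsymbol w$ be vertices of $Q=Q(E,I)$. Each has a zero coordinate in $I$. An index $p\in I$ is *reached from* $\boldsymbol u$ once we know an edge walk in $Q$ from $\boldsymbol u$ to a vertex with $x_p=0$. Let $U$ be the set of reached indices. Initially, it consists of the zero coordinates of $\boldsymbol u$ in $I$.

Suppose that $|U|\le m/2$ and that $U$ contains no zero coordinate of $\boldsymbol w$. We enlarge $U$ as follows. The point $\boldsymbol u$ is a vertex of the relaxation $Q'=Q(E,U)$, so $Q'$ is pointed. Choose $p\in I$ with $w_p=0$, and compute a vertex $\boldsymbol z$ of the nonempty polyhedron $Q'\cap\{x_p=0\}$. The smallest face of $Q'$ containing $\boldsymbol z$ has dimension at most one. Let $\boldsymbol z'$ be a vertex of this face. Recursively compute a walk in $Q'$ from $\boldsymbol u$ to $\boldsymbol z'$, and extend it by the segment from $\boldsymbol z'$ to $\boldsymbol z$.

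All coordinates in $I\setminus U$ are positive at the start of this walk, and coordinate $p\in I\setminus U$ is zero at its end. Let $\boldsymbol y$ be the first point at which some coordinate $q\in I\setminus U$ vanishes. The vertices and complete edges visited before $\boldsymbol y$ satisfy all omitted inequalities strictly, so they are vertices and edges of $Q$. The walk reaches $\boldsymbol y$ along an edge $e$ of $Q'$ on which $x_q$ decreases. Hence $e\cap Q$ is an edge of $Q$ that ends at $\boldsymbol y$. Thus $q$ is reached, and we add it to $U$.

We repeat this until $|U|>m/2$ or $U$ contains a zero coordinate of $\boldsymbol w$. In the same way, we build a set $U'$ of indices reached from $\boldsymbol w$. In every case there is an index $p\in U\cap U'$. We now have walks from $\boldsymbol u$ and from $\boldsymbol w$ into the face $Q(E\cap\{x_p=0\},I\setminus\{p\})$, and one further recursive call connects their endpoints.

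Let $N(m)$ be the maximum total number of calls when $|I|\le m$. Then $N(0)=1$ and
$$N(m)\le 1+N(m-1)+mN(\lfloor m/2\rfloor).$$
Unrolling the term $N(m-1)$ gives $N(m)\le(m+1)^2N(\lfloor m/2\rfloor)$, so $N(n)=n^{O(\log n)}$. Each call creates at most $m$ new segments and performs polynomial work per segment that it inspects. The bounds follow. ◻

For each unordered pair of vertices, fix an edge walk $\pi(\boldsymbol u,\boldsymbol w)$ inside $[\boldsymbol u,\boldsymbol w]$, for example the output of Lemma 7 on the lexicographically ordered pair. Let $\omega(\boldsymbol u,\boldsymbol w)\in\mathbb Z_2$ be the parity of the number of steps of this walk whose endpoints have labels $\{1,2\}$. Then $\omega$ is symmetric and $\omega(\boldsymbol u,\boldsymbol u)=0$. For adjacent vertices, $\omega$ equals 1 exactly if their labels are 1 and 2.

A closed edge walk is *odd* if it has an odd number of steps with labels $\{1,2\}$. An odd walk visits all three labels. Maintaining an odd boundary is the usual basis of divide-and-conquer algorithms for Sperner's lemma on a given triangulation [7]. Here no surface is given. The next lemma instead moves an odd walk into a face of smaller dimension.

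**Lemma 8** *Let $\gamma$ be an odd walk in a face $F$ with $\dim F\ge3$. For $p\in\operatorname{supp}F$, set $G_p=\{\boldsymbol x\in F\mid x_p=0\}$. Let $W$ consist of the vertices of $\gamma$ and of one vertex from each nonempty face $G_p\cap G_q\cap G_r$, where $p,q,r$ need not be distinct. Then there are an index $p$ and vertices $\boldsymbol u,\boldsymbol v,\boldsymbol w\in W\cap G_p$ with*
$$\omega(\boldsymbol u,\boldsymbol v)+\omega(\boldsymbol v,\boldsymbol w)+\omega(\boldsymbol w,\boldsymbol u)=1.$$

**Proof.** Suppose that there is no such triple. For every nonempty $G_p$, fix $\boldsymbol a_p\in W\cap G_p$ and define $h_p(\boldsymbol v)=\omega(\boldsymbol a_p,\boldsymbol v)$ on $W\cap G_p$. By our assumption,
$$\omega(\boldsymbol u,\boldsymbol v)=h_p(\boldsymbol u)+h_p(\boldsymbol v)\qquad\text{for all }\boldsymbol u,\boldsymbol v\in W\cap G_p. \tag{2}$$
If $G_p\cap G_q$ is nonempty, it contains a vertex of $W$. By (2), the value $g_{pq}=h_p(\boldsymbol v)+h_q(\boldsymbol v)$ is the same for all $\boldsymbol v\in W\cap G_p\cap G_q$. If $G_p\cap G_q\cap G_r$ is nonempty, evaluating at a vertex of $W$ in this face gives $g_{pq}+g_{qr}+g_{rp}=0$. Thus $g$ is a 1-cocycle on the nerve of the nonempty faces $G_p$.

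These faces cover the relative boundary of $F$, and their nonempty intersections are convex. By the nerve theorem [3], the nerve is homotopy equivalent to this boundary. Since $F$ is pointed, its boundary is homeomorphic to a sphere or to a Euclidean space of dimension $\dim F-1\ge2$. Its first cohomology therefore vanishes, and there are $c_p\in\mathbb Z_2$ with $g_{pq}=c_p+c_q$.

Consequently, $h(\boldsymbol v)=h_p(\boldsymbol v)+c_p$ does not depend on the choice of $p$ with $\boldsymbol v\in G_p$. Every edge $\boldsymbol u\boldsymbol v$ of $\gamma$ lies in some $G_p$, so (2) gives $\omega(\boldsymbol u,\boldsymbol v)=h(\boldsymbol u)+h(\boldsymbol v)$. These values sum to zero along $\gamma$, which contradicts the assumption that $\gamma$ is odd. ◻

**Theorem 9** *PolyhedralSperner can be solved deterministically in time $n^{O(\log n)}\operatorname{poly}(L)$, counting each query as one step. If all walks $\pi$ have length at most $D\ge1$, the algorithm makes $O(nD(D+n^3)^2)$ queries.*

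**Proof.** The boundary conditions force label 1 at $\boldsymbol v_1$ and label 2 at $\boldsymbol v_2$. The walk $\pi(\boldsymbol v_1,\boldsymbol v_2)$ avoids label 3, so $\omega(\boldsymbol v_1,\boldsymbol v_2)=1$. Each of $\pi(\boldsymbol v_2,\boldsymbol v_4)$, $\pi(\boldsymbol v_4,\boldsymbol v_3)$, and $\pi(\boldsymbol v_3,\boldsymbol v_1)$ avoids label 1 or label 2. Together, the four walks form an odd walk $\gamma$.

In each round, let $F$ be the smallest face containing $\gamma$. If $\dim F\le2$, we return three vertices of $\gamma$ with distinct labels. Otherwise, we compute the set $W$ of Lemma 8 by solving at most $n^3$ linear programs. We evaluate $\omega$ on all pairs in $W$ and find the triple of Lemma 8 by enumeration. We then replace $\gamma$ by the concatenation of the three walks between these vertices. The new walk is odd and lies in the proper face $G_p$ of $F$.

There are at most $n$ rounds. Since $\gamma$ is replaced entirely in each round, its length never exceeds $4D$. Thus $|W|\le4D+n^3$, and a round makes $O(D|W|^2)$ queries. Lemma 7 gives the running time. ◻

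**Theorem 10** *Anchored GCLP with three colors can be solved deterministically in time $d^{O(\log d)}\operatorname{poly}(L)$.*

**Proof.** If $\boldsymbol b\in\operatorname{pos}(T)$, we return $T$. Otherwise, compute vertices $\boldsymbol v_i$ supported on $T\cup C_i$ for $i=1,2,3$, and set $\boldsymbol v_4=\boldsymbol v_3$. Delete all columns outside the supports of these vertices, so that $n\le3d$.

If a vertex exceeds some quota, label it with the first such color. Otherwise, label it with the first $i$ for which it uses a point of $C_i\setminus T$. This $i$ exists because $\boldsymbol b\notin\operatorname{pos}(T)$. In both cases, a vertex with label $i$ uses a point of $C_i\setminus T$, so the boundary conditions hold.

Theorem 9 gives three vertices with distinct labels in a two-dimensional face $F$. If none of them were a solution, then $|\operatorname{supp}F|\ge\sum_i(l_i+1)\ge d+3$, contradicting (1). ◻

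### 2.4 Queries and Diameters

The walks of Lemma 7 are the only superpolynomial part of our algorithm. We now show that, for arbitrary labelings, a dependence on the diameter is necessary.

Let $\Delta(n)$ be the largest diameter of the graph of a pointed polyhedron with at most $n$ facets. The *polynomial Hirsch conjecture* states that $\Delta(n)=n^{O(1)}$. Let $q(n)$ be the worst-case number of queries that a deterministic algorithm needs for PolyhedralSperner on such polyhedra, when all other computation is free.

We use the following bound of Crescenzi and Silvestri [5] (see also [7]). Let $S_r=\{(i,j)\in\mathbb Z^2\mid i,j\ge0,\ i+j\le r\}$, triangulated by edges in the directions $(1,0)$, $(0,1)$, and $(-1,1)$. Label $S_r$ so that label 3 is absent for $j=0$, label 2 is absent for $i=0$, and label 1 is absent for $i+j=r$. Then a deterministic algorithm needs $\Omega(r)$ queries in the worst case to find a triangle with three labels.

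**Theorem 11** *We have*
$$q(n)=O\big(n\Delta(n)(\Delta(n)+n^3)^2\big)\qquad\text{and}\qquad\Delta(n)=O\big(n\,q(2n)+n\big).$$
*In particular, $q(n)$ is polynomially bounded if and only if the polynomial Hirsch conjecture holds.*

**Proof.** In slack coordinates, a pointed polyhedron with $n$ facets has the form of $P$. Its faces also have at most $n$ facets. Choosing each $\pi(\boldsymbol u,\boldsymbol w)$ as a shortest path in $[\boldsymbol u,\boldsymbol w]$, we obtain the first bound from Theorem 9.

For the second bound, let $Q$ have at most $n$ facets and two vertices $\boldsymbol u,\boldsymbol w$ at distance $\Delta(n)$. For a vertex $\boldsymbol x$ of $Q$, set $\rho(\boldsymbol x)=\lfloor\operatorname{dist}(\boldsymbol u,\boldsymbol x)/n\rfloor$, and let $r=\lfloor\rho(\boldsymbol w)/2\rfloor$. We may assume that $r\ge1$. A face of $Q$ of dimension at most two has diameter less than $n$, so $\rho$ varies by at most one on its vertices.

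Take a labeling of $S_r$ as above and extend it to all lattice points with $j\ge0$. A new point gets label 2 if $j=0$ and $i>r$, and label 3 otherwise. Label 1 occurs only where $i+j<r$, and label 2 only where $i>0$. Hence every triangle with three labels still lies in $S_r$.

Define $\varphi(s,t)=(\lfloor(s-t)/2\rfloor,t)$. This map sends the four corners of the unit square with lower left corner $(s,t)$ to a single triangle, namely
$$\begin{aligned}
&\{(i,t),(i-1,t+1),(i,t+1)\}&&\text{if } s-t=2i,\\
&\{(i,t),(i+1,t),(i,t+1)\}&&\text{if } s-t=2i+1.
\end{aligned}$$
The product $Q\times Q$ has at most $2n$ facets. Give its vertex $(\boldsymbol x,\boldsymbol y)$ the label of $\varphi(\rho(\boldsymbol x),\rho(\boldsymbol y))$, and set
$$\boldsymbol v_1=(\boldsymbol u,\boldsymbol u),\quad \boldsymbol v_2=(\boldsymbol w,\boldsymbol u),\quad \boldsymbol v_3=(\boldsymbol u,\boldsymbol w),\quad \boldsymbol v_4=(\boldsymbol w,\boldsymbol w).$$
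Vertices of $Q\times\{\boldsymbol u\}$ map to points with $j=0$ and $i\ge0$, so they avoid label 3. Vertices of $\{\boldsymbol u\}\times Q$ map to points with $i\le0$, so they avoid label 2. Vertices of $\{\boldsymbol w\}\times Q$ and $Q\times\{\boldsymbol w\}$ map to points with $i+j\ge r$, so they avoid label 1. The boundary conditions therefore hold.

A two-dimensional face of $Q\times Q$ is a product of faces of dimension at most two, so its vertices map into a single triangle. Any solution of PolyhedralSperner thus reveals a triangle of $S_r$ with three labels. Each query to $Q\times Q$ costs at most one query to $S_r$. Hence $r=O(q(2n)+1)$, which proves the second bound. ◻

## 3 Applications to Colored Graphs

Finding a second colorful simplex is PPAD-complete when every color has two points [15]. In contrast, given a colorful Hamilton cycle in a directed graph with two arcs per color, another colorful cycle can be found in polynomial time [13]. We show that network structure alone does not account for this difference.

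The problem **AnotherColorfulFlow** is defined as follows. We are given an acyclic directed graph $G=(V,E)$, possibly with parallel arcs, and integer demands $b_v$. A *flow* is a nonnegative vector on $E$ whose net inflow at each vertex $v$ is $b_v$. The arcs are colored with $r$ colors, two arcs per color, where $r$ is $|V|$ minus the number of connected components. A flow is *colorful* if it uses at most one arc of each color. We are also given a colorful flow whose support is a forest with $r$ arcs, and we must find a different colorful flow.

**Theorem 12** *AnotherColorfulFlow is PPAD-complete, even if every connected component has at most six vertices and $|b_v|\le6$ for all $v$.*

**Proof.** The incidence vectors of the arcs span a space of dimension $r$. Since $G$ is acyclic, their convex hull avoids the origin. Finding another colorful set with the demand vector in its positive span is therefore in PPAD [15, Section 2]. Such a set misses an arc of the given flow, so it supports a different flow.

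For hardness, we reduce from Pure-Circuit. An instance has nodes $1,\dots,N$ and gates on distinct nodes. We must assign a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

- A NOT gate with input 0 or 1 outputs its negation.
- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

This problem is PPAD-complete even if every node is an input of exactly one gate and an output of exactly one gate [6, Corollary 2.3]. As in the reductions of [6], we implement gates by thresholds.

For each node $v$, introduce nonnegative variables $y_v^0,y_v^1,s_v,a_v^0,a_v^1,z_v$ and the three equations
$$y_v^0+y_v^1+s_v=3,\qquad a_v^0+z_v=h_v^0,\qquad a_v^1+z_v=h_v^1. \tag{3}$$
The expressions $h_v^\sigma$ depend on the gate with output $v$:

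| Role of $v$ | $h_v^0$ | $h_v^1$ |
|---|---|---|
| output of NOT$(u)$ | $4-y_u^1$ | $2$ |
| output of NOR$(u,u')$ | $4-y_u^1$ | $6-y_{u'}^0$ |
| first output of PURIFY$(u)$ | $3$ | $4-y_u^1$ |
| second output of PURIFY$(u)$ | $4-y_u^0$ | $3$ |

The colors are $\{y_v^0,a_v^0\}$, $\{y_v^1,a_v^1\}$, and $\{z_v,s_{v+1}\}$, with indices modulo $N$.

We first show that (3) describes a network. Move all variables to the left, so that every nonzero coefficient is 1. Assign the first equation of $v$ to the gate that reads $v$, and the other two to the gate that outputs $v$. Each variable occurs in one or two equations, all assigned to the same gate. The variables that occur twice connect the equations of a gate into a path with three, four, or five vertices, for NOT, NOR, and PURIFY, respectively.

Make the vertices of this path alternately sources and sinks, with the right-hand sides as supplies and demands. Direct the path edges from sources to sinks. Add one hub vertex per gate, and represent each variable that occurs once by an arc from its source to the hub or from the hub to its sink. The demand of the hub balances the others and has absolute value at most 2. The resulting graph is acyclic, satisfies the stated bounds, and has $r=3N$. Setting all variables $y$ and $z$ to zero gives a colorful flow whose support is a spanning star in each component. This is the given flow.

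Now consider any other colorful flow. By (3), we always have $h_v^\sigma\ge1$. If all $z_v$ were zero, all $a_v^\sigma$ would be positive. Then all $y_v^\sigma$ would vanish, and we would have the given flow. So $z_v>0$ for some $v$. This forces $s_{v+1}=0$, hence $y_{v+1}^\sigma>0$ for some $\sigma$. Then $a_{v+1}^\sigma=0$, and so $z_{v+1}>0$. Continuing cyclically shows that $s_v=0$ for all $v$.

Write $t_v=y_v^1=3-y_v^0$. Assign to $v$ the value 0 if $t_v=0$, the value 1 if $t_v=3$, and $\bot$ otherwise. If $h_v^0>h_v^1$, then $a_v^0>0$ and $y_v^0=0$, so $v$ has value 1. Likewise, $v$ has value 0 if $h_v^0<h_v^1$. In the four rows of the table, $h_v^0-h_v^1$ equals
$$2-t_u,\qquad 1-t_u-t_{u'},\qquad t_u-1,\qquad t_u-2.$$
The first two expressions enforce NOT and NOR. The last two copy an input in $\{0,1\}$, and they cannot vanish together, so they enforce PURIFY. ◻

The network in this reduction has many *sources*, that is, vertices with negative demand. With few sources, the complementary pivoting method of Lemke and Howson [12] is efficient. Our analysis uses the incidences between vertices and colors, as does the algorithm for colorful cycles in [13].

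**Theorem 13** *For networks with $s\ge1$ sources, AnotherColorfulFlow can be solved in time $|V|^{O(s)}\operatorname{poly}(L)$.*

**Proof.** Delete isolated vertices. Every remaining component has a source, and we choose one as its root. Add $2^{-j}$ to the demand of the $j$th non-root vertex, and compensate at the roots. In every basic solution, this changes the integer flow on each basic arc by a nonzero amount of absolute value less than 1. Hence the new system is nondegenerate, the given basis remains feasible, and every feasible basis is also feasible for the original demands. Moreover, every non-source now has positive demand, so it has an incoming arc in every feasible basis.

Start at the given basis and pivot in the unused arc of color 1. Whenever an arc of color $c\ne1$ leaves, pivot in the other arc of color $c$. Stop when an arc of color 1 leaves. The flow polyhedron is bounded and nondegenerate, so the usual complementary pivoting argument shows that no basis repeats and that we end at a different colorful basis. Each intermediate basis contains both arcs of color 1, misses one color, and contains one arc of every other color. It remains to count these bases.

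Let $H$ be the undirected multigraph on $V$ with one edge per color, joining the heads of the two arcs of that color. The *surplus* of a component of $H$ is its number of edges minus its number of non-sources. The given basis shows that every surplus is nonnegative. The surpluses sum to $r-(|V|-s)\le s$.

Consider a component with surplus zero that does not contain color 1. None of its colors can be the missing color, since some non-source would then have no incoming arc. Its chosen arcs therefore never change. Let $H'$ be the union of the other components. It has at most $s+1$ components and at most $s$ more edges than vertices. Thus at most $2s+1$ of its edges lie outside a fixed spanning forest.

An intermediate basis is determined by its missing color, its in-degree sequence, and its choices on these edges outside the forest. Indeed, the remaining choices can be recovered by repeatedly removing leaves of the forest. There are at most $|V|$ missing colors. There are at most $(|V|+1)^s$ in-degree sequences, because at most $s$ arcs remain after each non-source has received one. Hence the number of intermediate bases is at most $|V|(|V|+1)^s2^{2s+1}$. ◻
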